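\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Fragmentation in Large Networks:\\ A Cut Characterization under Independent Demand Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Price of Fragmentation is the expected extra cost of rebalancing empty vehicles when trips are divided at random among Mobility-on-Demand platforms. S\'ejourn\'e, Samaranayake and Banerjee showed that on a fixed network it undergoes a phase transition in the large-market limit. We give a characterization that is uniform over networks and demands. We assume that trips choose platforms independently and that nonzero market shares are bounded below. On any network with $n$ stations, the price per trip is then determined by a linear program with one constraint per cut, up to a factor $O(\log^2 n)$ in the market size. This factor is optimal in the worst case. For two platforms with homogeneous shares, we also locate the market size at which resilience sets in, again up to an optimal factor $O(\log^2 n)$. Well beyond that size we find the exact exponent of the probability of a loss, uniformly over networks.
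\end{abstract}

\section{Introduction}

A Mobility-on-Demand (MoD) platform must keep moving empty vehicles from where trips end to where trips begin. When several platforms share a city, each does this for its own customers only. One may then send empty cars east while another sends them west, and a single operator would have saved both journeys.

S\'ejourn\'e, Samaranayake and Banerjee~\cite{SSB} call the expected extra cost the \emph{Price of Fragmentation} (PoF), written $\gamma^\theta$ when demand is scaled by $\theta$. Their main result is a phase transition as $\theta\to\infty$. Under binomial splitting with homogeneous shares, $\gamma^\theta=O(\theta e^{-c\theta})$ if the rebalancing LP has a unique dual optimum up to translation, while dual degeneracy leads to $\gamma^\theta=\Theta(\sqrt\theta)$. These are the \emph{fragmentation-resilient} and \emph{fragmentation-affected} regimes. Heterogeneous shares can add a term linear in $\theta$.

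The constants in these statements depend on the network and on the demand. A city may have thousands of stations and a demand that is close to degenerate in many ways at once. The limit theorem does not say how large the PoF of such a city is, nor how large the market must be before the predicted regime appears. We address both questions.

\subsection{Summary of Results}

Throughout, trips are assigned to firms independently and every nonzero market share is at least $\rho>0$. This includes the binomial model by which \cite{SSB} defines the PoF. We do not treat the more general noise that their theorems also allow.

Every cut of the city defines a two-station problem, which tells each firm how many empty vehicles it must send across that cut on average. Let $\Gamma^\theta$ be the least extra cost at which deterministic flows meet all these requirements. Our main result (Theorem~\ref{thm:main}) is that
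\begin{equation}\label{eq:intro}
\frac{\Gamma^\theta}{\theta}\;\le\;\frac{\gamma^\theta}{\theta}\;\le\;\frac{\Gamma^{\lfloor\theta/K\rfloor}}{\lfloor\theta/K\rfloor}
\qquad\text{for all }\theta\ge K,\quad\text{where }K=O_\rho(\log^2 n).
\end{equation}
It holds for all travel times and integer demands, for any number of firms, and for heterogeneous shares. It has no genericity hypothesis and no additive error. The same inequality therefore covers the linear, square-root and exponentially small regimes, and the crossovers between them.

For two firms with homogeneous shares we obtain more. We define a \emph{margin} $\kappa$, which compares the optimal rebalancing flow across each cut with the square root of the passenger traffic across it. A loss occurs with probability bounded below as long as $\theta\kappa^2$ is below a constant depending on $\rho$. Once $\theta\kappa^2/\log^2n\to\infty$, its probability is $e^{-(1+o(1))\theta I}$ for an explicit exponent $I$, uniformly over networks (Theorem~\ref{thm:res}). On a fixed network, the bound $O(\theta e^{-c\theta})$ of \cite{SSB} becomes $\Theta(\theta^{-1/2}e^{-\theta I})$, unless the PoF vanishes identically (Corollary~\ref{cor:fixed}).

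Finally, Theorem~\ref{thm:tight} shows that $\log^2 n$ is the right order in both results, already for two equal firms.

\subsection{Related Work}

The closest results are Theorems 4.2--4.5 of \cite{SSB}, whose model we adopt. Our margin is a quantitative form of their connectivity criterion. The cost of uncoordinated platforms has since been studied with data by Kondor et al.~\cite{Kondor} and Rosaia~\cite{Rosaia}.

The rebalancing cost is an optimal transport cost with random marginals. Limit laws for such costs on a fixed finite space are due to Sommerfeld and Munk~\cite{SM}, and Klatt, Munk and Zemel~\cite{KMZ} treat general linear programs. Zhai and Ouyang~\cite{ZO} study asymptotics of random matching on a given network. Logarithmic factors caused by many spatial scales are familiar from planar matching \cite{AKT,LS}. Our results differ in being uniform over all metrics and demands, including those for which the excess cost is exponentially small.

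Controlling all cuts of a randomly sampled graph at once goes back to Karger~\cite{Karger}, who counts near-minimum cuts. In our problem the rebalancing flow across a cut may be as small as the square root of the sampled traffic, and we use two other tools. One is a version, for biased coins, of an inequality of Augeri~\cite[Proposition 2.4]{Augeri}. The other adapts the heat-kernel and entropy method of Gurel-Gurevich, Nachmias and Sachdeva~\cite{GNS}, who sharpened the localization theorem for electrical flows of \cite{SRS}. We prove both tools in Appendix~\ref{app} and do not count them among our contributions. Our examples use the classical diamond graphs~\cite{IW}, with a scale-by-scale choice in the spirit of \cite{AKT}.

\section{Setting and Preliminaries}

\subsection{Basic setting}

\noindent\textbf{Network Model}: There is a set $V$ of $n\ge2$ stations. Travel times $\tau_{ij}>0$, for $i\ne j$, satisfy the triangle inequality and may be asymmetric. A \emph{flow} is a nonnegative vector $x=(x_{ij})_{i\ne j}$. For $S\subseteq V$ and $y\in\mathbb R^V$ we write $y(S)=\sum_{i\in S}y_i$ and
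\[
(\dv x)_i=\sum_j(x_{ij}-x_{ji}),\qquad x^{\out}(S)=\sum_{i\in S,\,j\notin S}x_{ij},\qquad x(\partial S)=x^{\out}(S)+x^{\out}(V\setminus S).
\]

\noindent\textbf{Demand Model}: The demands $\Lambda_{ij}$, for $i\ne j$, are nonnegative integers, not all zero. At market size $\theta\in\{1,2,\dots\}$ there are $\theta\Lambda_{ij}$ trips from $i$ to $j$. Each changes the stock of vehicles by the \emph{trip vector} $\one_j-\one_i$. The total surplus is $\theta b$, where $b=\sum_{i\ne j}\Lambda_{ij}(\one_j-\one_i)$.

\smallskip
\noindent\textbf{The Firms}: There are finitely many firms. Each trip from $i$ to $j$ independently chooses firm $a$ with probability $\rho^a_{ij}$. We fix $\rho\in(0,1/2]$ such that all nonzero shares are at least $\rho$. Every share is then $0$, $1$, or in $[\rho,1-\rho]$. The surplus $Y^{a,\theta}$ of firm $a$ is the sum of its trip vectors, and we write $\E Y^{a,\theta}=\theta b^a$. A \emph{homogeneous duopoly} has two firms, with $\rho^1_{ij}=\rho$ and $\rho^2_{ij}=1-\rho$ for all $i,j$.

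\smallskip
\noindent\textbf{Rebalancing}: The cost of rebalancing a surplus $y$ with $y(V)=0$ is the convex, positively homogeneous function
\[
RC(y)=\min\{\tau\cdot x:\ x\ge0,\ \dv x=y\}=\max\{\alpha\cdot y:\ \alpha_i-\alpha_j\le\tau_{ij}\}.
\]
Fix a reference surplus $m$ and a dual optimum $\alpha$ for it. The \emph{reduced costs} are $r_{ij}=\tau_{ij}-\alpha_i+\alpha_j\ge0$. Let $r_{\min}$ and $r_{\max}$ be their smallest and largest positive values. A pair is \emph{tight} if $r_{ij}=0$, and a set is \emph{closed} if no tight pair leaves it. Put $\ell(y)=RC(y)-\alpha\cdot y$.

\begin{proposition}\label{prop:closed}
Let $y(V)=0$, and let $v(y)=\max_{S\text{ closed}}y(S)\ge0$.
\begin{itemize}
\item[(a)] If $S$ is closed and $x$ is optimal for $RC(m)$, then $m(S)=-x(\partial S)\le0$.
\item[(b)] $r_{\min}\,v(y)\le\ell(y)\le r_{\max}\,v(y)$.
\item[(c)] If $x$ is a flow, $R\ge0$, and $y(S)\le R\,x^{\out}(S)$ for all closed $S$, then $\ell(y)\le R\,(r\cdot x)$.
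\end{itemize}
\end{proposition}
\begin{proof}
Since $r\cdot x=\tau\cdot x-\alpha\cdot\dv x$, the number $\ell(y)$ is the least reduced cost of a flow with divergence $y$. An optimal flow for $m$ uses only tight pairs, so it never leaves a closed set. This gives (a).

Any flow with divergence $y$ sends at least $y(S)$ out of $S$, which gives the lower bound in (b). By the max-flow min-cut theorem, the tight pairs can carry all but $v(y)$ units of the positive part of $y$ to its negative part. Sending the rest directly gives the upper bound.

For (c), give tight pairs infinite capacity and all other pairs capacity $Rx_{ij}$. Every set $S$ then has outgoing capacity at least $y(S)$. By Gale's theorem~\cite{Gale}, this implies that some flow with divergence $y$ respects the capacities.
\end{proof}

\subsection{The Price of Fragmentation and the Cut Bound}

\begin{definition}[\textbf{Price of Fragmentation}~\cite{SSB}]
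The \emph{loss} is $G^\theta=\sum_aRC(Y^{a,\theta})-RC(\theta b)\ge0$, and the PoF is $\gamma^\theta=\E G^\theta$.
\end{definition}

\begin{definition}[\textbf{Cut bound}]
Let $\Gamma^\theta=\sum_aC^{a,\theta}-RC(\theta b)$, where
\begin{equation}\label{eq:LP}
C^{a,\theta}=\min\big\{\tau\cdot x:\ x\ge0,\ \dv x=\theta b^a,\ \ x^{\out}(S)\ge\E\big[Y^{a,\theta}(S)^+\big]\ \ \forall S\subseteq V\big\}.
\end{equation}
\end{definition}

Each right-hand side in \eqref{eq:LP} involves a single signed sum of Bernoulli variables. The program uses no information on the joint behavior of different cuts. As in \cite{SSB}, we set $L=\sum_aRC(b^a)-RC(b)\ge0$, which vanishes for homogeneous shares. Clearly $\Gamma^\theta\ge L\theta$.

\section{Warm up: Price of Fragmentation across a Single Cut}

With two stations, $RC(y)=\tau_{12}y_1^++\tau_{21}y_2^+$, and hence $\gamma^\theta=\Gamma^\theta$. Everything reduces to the expected positive part of one random variable. We record two descriptions of it. The first is uniform in all parameters.

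\begin{proposition}\label{prop:one}
Let $X=x_0+\sum_{k=1}^N\pm B_k$ with fixed signs, where $x_0\in\mathbb Z$, $N\ge1$, and the $B_k$ are independent Bernoulli variables with means $\rho_k\in[\rho,1-\rho]$.
\begin{itemize}
\item[(a)] $\E|X|\ge\rho\sqrt N/4$.
\item[(b)] If $\E X=-z\sqrt N\le0$ and $\Pp[X>0]>0$, then $\E X^+\ge\frac12\sqrt N\,e^{-(z+2)^2/\rho^3}$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $X'$ be an independent copy of $X$, and let the $\eps_k$ be independent uniform signs. Then $X-X'$ has the law of $\sum_k\eps_k|B_k-B_k'|$. Put $\nu_k=\E|B_k-B_k'|=2\rho_k(1-\rho_k)\ge\rho$. Jensen's inequality and the H\"older bound $\E|U|\ge(\E U^2)^{3/2}/(\E U^4)^{1/2}$ give
\begin{equation}\label{eq:khin}
2\E|X|\ge\E|X-X'|\ge\E\Big|\sum_k\eps_k\nu_k\Big|\ge\Big(\frac13\sum_k\nu_k^2\Big)^{1/2}.
\end{equation}
This proves (a).

For (b), let $\delta=(z+2)/\sqrt N$. Suppose $\delta\le\rho$, and let $\Q$ be the product law that raises the mean of each term $\pm B_k$ by $\delta$. Under $\Q$, the variable $X$ has mean $2\sqrt N$ and variance at most $N/4$, so $\Q[X\ge\sqrt N]\ge3/4$. Also
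\[
\E\Big[\Big(\frac{d\Q}{d\Pp}\Big)^2\Big]=\prod_k\Big(1+\frac{\delta^2}{\rho_k(1-\rho_k)}\Big)\le e^{2(z+2)^2/\rho}.
\]
By Cauchy--Schwarz, $\Pp[X\ge\sqrt N]\ge\frac9{16}e^{-2(z+2)^2/\rho}$, which suffices. If $\delta>\rho$, then $N<(z+2)^2/\rho^2$. The largest value of $X$ is at least $1$, so $\E X^+\ge\rho^N\ge\sqrt N(\rho/2)^N\ge\sqrt Ne^{-N/\rho}$, which again suffices.
\end{proof}

The second description is asymptotically exact in order. Suppose that, per unit of market size, $p$ trips enter a set and $q\ge p$ trips leave it. For a share $s\in(0,1)$ define
\[
\Phi_s(\lambda)=p\ln(1-s+se^{\lambda})+q\ln(1-s+se^{-\lambda}),\qquad I_s(p,q)=-\inf_{\lambda\ge0}\Phi_s(\lambda).
\]
The function $s\mapsto\Phi_s(\lambda)$ is concave and vanishes at $s=0$. Therefore
\begin{equation}\label{eq:small}
\Phi_\rho(\lambda)\le0\ \Longrightarrow\ \Phi_{1-\rho}(\lambda)\le\Phi_\rho(\lambda),\qquad\text{and so}\quad I_{1-\rho}\ge I_\rho.
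\end{equation}

\begin{proposition}\label{prop:two}
Let $X$ be the difference of independent $\mathrm{Binomial}(\theta p,s)$ and $\mathrm{Binomial}(\theta q,s)$ variables. As $\theta\to\infty$:
\begin{itemize}
\item $p=q\ge1\ \Rightarrow\ \E X^+=\Theta(\sqrt\theta)$;
\item $q>p\ge1\ \Rightarrow\ \E X^+=\Theta(\theta^{-1/2}e^{-\theta I_s(p,q)})$.
\end{itemize}
\end{proposition}
\begin{proof}
In the first case $\E X^+=\frac12\E|X|$, and we use Proposition~\ref{prop:one}(a) and $\operatorname{Var}X=O(\theta)$. In the second, $\Phi_s$ has a minimizer $\lambda^*>0$. Let $d\Q/d\Pp=e^{\lambda^*X+\theta I_s}$. Then
\[
\E X^+=e^{-\theta I_s}\sum_{j\ge1}je^{-\lambda^*j}\,\Q[X=j].
\]
Under $\Q$, the variable $X$ is a sum of $\theta$ i.i.d.\ bounded, centered integer variables of span one. By the local limit theorem, $\sqrt\theta\,\Q[X=j]$ is uniformly bounded and has a positive limit for each $j$.
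\end{proof}

For example, $I_{1/2}(p,q)=p\ln\frac{2p}{p+q}+q\ln\frac{2q}{p+q}$. The Gaussian calculation in \cite[Proposition 3.1]{SSB} gives its quadratic approximation near $p=q$.

\section{Price of Fragmentation: Uniform Bounds for General Networks}

A general network has exponentially many cuts, so a union bound over them is too expensive. The next proposition says that, in a Chernoff bound, they behave like polynomially many. It is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:chernoff}
Let $Y=y_0+\sum_kB_kd_k$, where $y_0$ is deterministic, the $d_k$ are trip vectors, and the $B_k$ are independent Bernoulli variables with means in $(0,1)$. Let $N(S)=|\{k:d_k(S)\ne0\}|$. Suppose that:
\begin{itemize}
\item $u$ is a flow with $u(\partial S)\ge\sqrt{N(S)}$ for every $S\subseteq V$;
\item $\mathcal F$ is a nonempty family of sets, with numbers $\lambda_S\ge0$ such that $\lambda_S\,u(\partial S)\le A$ for $S\in\mathcal F$.
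\end{itemize}
Then
\[
\E\Big[\max_{S\in\mathcal F}\frac{e^{\lambda_SY(S)}}{\E e^{\lambda_SY(S)}}\Big]\le n^{6A}.
\]
\end{proposition}

To bound the PoF, we use an optimal solution of \eqref{eq:LP} as a vector of capacities for a market $K$ times larger. A cut that this solution crosses substantially in both directions absorbs the noise easily. The difficulty lies in cuts whose outgoing capacity is exponentially smaller than their incoming capacity. We show that violations of these cuts are rare enough to compensate.

\begin{theorem}[\textbf{Cut characterization}]\label{thm:main}
Take any network on $n$ stations, any integer demand and any number of firms. Suppose that:
\begin{itemize}
\item trips choose firms independently, and all nonzero shares are at least $\rho$;
\item $K$ is an integer with $K\ge\max\{(120\ln n/\rho)^2,\ 1296/\rho^5\}$.
\end{itemize}
Then for every $\theta\ge1$,
\begin{equation}\label{eq:main}
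\Gamma^\theta\le\gamma^\theta\qquad\text{and}\qquad
\frac{\gamma^{K\theta}}{K\theta}-L\le\frac{120\ln n}{\rho\sqrt K}\Big(\frac{\Gamma^\theta}{\theta}-L\Big).
\end{equation}
In particular, \eqref{eq:intro} holds.
\end{theorem}
\begin{proof}
An optimal flow for $Y^{a,\theta}$ sends at least $Y^{a,\theta}(S)^+$ out of every set $S$. Its expectation is thus feasible for \eqref{eq:LP}, and $\Gamma^\theta\le\gamma^\theta$.

For the upper bound, fix a firm $a$. Write $Y=Y^{a,\theta}$, $m=\E Y$, $\bar Y=Y^{a,K\theta}/K$ and $Z=\bar Y-m$. Thus $\bar Y$ is an average of $K$ independent copies of $Y$. Take $m$ as the reference surplus in Proposition~\ref{prop:closed}. Let $x$ be optimal in \eqref{eq:LP}, and put $\eta=24\ln n/(\rho\sqrt K)\le1/5$. We have $r\cdot x=C^{a,\theta}-RC(m)$ and $\E\ell(\bar Y)=\E RC(\bar Y)-RC(m)$. It suffices to prove
\begin{equation}\label{eq:goal}
\E\ell(\bar Y)\le5\eta\,(r\cdot x),
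\end{equation}
since summing over firms and dividing by $\theta$ then gives \eqref{eq:main}.

\emph{Step 1: reduction to a congestion bound.} Let $N(S)$ count the trips at size $\theta$ that cross $S$ and for which the firm's share is not $0$ or $1$. Write $c(S)=x^{\out}(S)$ and $w(S)=x(\partial S)$. Call $S$ \emph{active} if it is closed and $\Pp[Y(S)>0]>0$. An active set has $c(S)>0$. It also has $N(S)\ge1$, because $m(S)\le0$. Every other closed set has $\bar Y(S)\le0$ almost surely. By Proposition~\ref{prop:closed}(c),
\[
\ell(\bar Y)\le R\,(r\cdot x),\qquad R=\max_{S\text{ active}}\frac{\bar Y(S)^+}{c(S)}.
\]
If no set is active we take $R=0$ and are done. Otherwise we must show $\E R\le5\eta$.

\emph{Step 2: the noise relative to $w$.} The constraints for $S$ and $V\setminus S$, together with Proposition~\ref{prop:one}(a), give
\begin{equation}\label{eq:w}
w(S)\ge\E|Y(S)|\ge\rho\sqrt{N(S)}/4\qquad\text{for all }S.
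\end{equation}
Let $z>0$, and let $\mathcal F$ be a nonempty family of sets with $N(S)\ge1$ and $w(S)\ge z\sqrt{N(S)}$. Put $M_{\mathcal F}=\max_{S\in\mathcal F}Z(S)/w(S)$. For $\beta>0$, apply Proposition~\ref{prop:chernoff} to $K\bar Y$ with
\[
u=\frac{4\sqrt K}{\rho}\,x,\qquad\lambda_S=\frac{\beta}{Kw(S)},\qquad A=\frac{4\beta}{\rho\sqrt K}.
\]
Hoeffding's lemma gives $\ln\E e^{\lambda_SKZ(S)}\le\lambda_S^2KN(S)/8\le\beta^2/(8Kz^2)$. Hence
\begin{equation}\label{eq:mgf}
\ln\E e^{\beta M_{\mathcal F}}\le\beta\eta+\frac{\beta^2}{8Kz^2}.
\end{equation}

\emph{Step 3: active sets with $c(S)\ge w(S)/4$.} Let $M$ be the maximum of $Z(S)/w(S)$ over all sets with $N(S)\ge1$. Passing to complements shows that $M\ge0$. Jensen's inequality and \eqref{eq:mgf}, with $z=\rho/4$ and $\beta\to0$, give $\E M\le\eta$. For closed $S$ we have $\bar Y(S)\le Z(S)$. The sets of this step therefore contribute at most $4M$ to $R$.

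\emph{Step 4: active sets with $c(S)<w(S)/4$.} Since $\dv x=m$, these sets have $-m(S)=w(S)-2c(S)\in(w(S)/2,\,w(S)]$. For $j\ge0$ put $z_j=2^j\rho/4$, and let $\mathcal F_j$ consist of those with $z_j\le w(S)/\sqrt{N(S)}<2z_j$. By \eqref{eq:w}, each of the sets belongs to some $\mathcal F_j$. For $S\in\mathcal F_j$, the constraint $c(S)\ge\E Y(S)^+$ and Proposition~\ref{prop:one}(b) give
\[
\frac{w(S)}{c(S)}\le4z_j\,e^{(2z_j+2)^2/\rho^3}\le e^{2(2z_j+2)^2/\rho^3}\le e^{162z_j^2/\rho^5}\le e^{Kz_j^2/8}.
\]
Here we used $4z_j\le e^{2z_j}$ and $2z_j+2\le9z_j/\rho$. Also $\bar Y(S)^+\le w(S)(M_{\mathcal F_j}-\frac12)^+$. Use $t^+\le e^{\beta t}/\beta$ and \eqref{eq:mgf} with $\beta=Kz_j^2$. Since $\eta\le1/4$, this gives
\[
\E\big(M_{\mathcal F_j}-\tfrac12\big)^+\le\frac{e^{-Kz_j^2/8}}{Kz_j^2}.
\]
Adding the contributions of Step 3 and of all nonempty $\mathcal F_j$, we get
\[
\E R\le4\eta+\sum_{j\ge0}\frac1{Kz_j^2}\le4\eta+\frac{22}{\rho^2K}\le4\eta+\eta^2\le5\eta.
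\]
This proves \eqref{eq:goal}.

Finally, $\gamma^\theta/\theta$ is nonincreasing in $\theta$. Indeed, $RC$ is convex, and an average of $\theta+1$ i.i.d.\ vectors is the mean of its leave-one-out averages. The factor in \eqref{eq:main} is at most one, so applying \eqref{eq:main} at $\lfloor\theta/K\rfloor$ gives \eqref{eq:intro}.
\end{proof}

We now turn to a homogeneous duopoly and ask when resilience begins and how strong it is. Take $b$ as the reference surplus, so that $G^\theta=\ell(Y^{1,\theta})+\ell(Y^{2,\theta})$. By Proposition~\ref{prop:closed}(b), a loss occurs exactly when some firm has positive surplus in some closed set.

Let $p_S$ and $q_S$ be the total demands in $\Lambda$ entering and leaving $S$. A closed set has $p_S\le q_S$. If every closed set has $p_S=0$, then $G^\theta$ is identically zero, and we call the instance \emph{trivial}. Otherwise define the \emph{exponent} and the \emph{margin}
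\[
I=\min_{S\text{ closed},\ p_S\ge1}I_\rho(p_S,q_S),\qquad
\kappa=\max_{x\text{ optimal for }RC(b)}\ \ \min_{S:\,\Lambda(\partial S)>0}\ \frac{x(\partial S)}{\sqrt{\Lambda(\partial S)}}.
\]
Thus $\kappa>0$ exactly when the undirected support of some optimal flow connects the two ends of every trip.

\begin{theorem}[\textbf{Onset and exponent of resilience}]\label{thm:res}
Consider a nontrivial homogeneous duopoly on any network with $n$ stations.
\begin{itemize}
\item[(a)] If $\kappa\sqrt\theta<\rho/4$, then $\Pp[G^\theta>0]>\rho/24$.
\item[(b)] If $\kappa>0$ and $\zeta=\ln n/(\kappa\sqrt\theta)\le1/e$, then $I\ge2\rho^2\kappa^2$ and
\[
\frac{\rho}{14}\exp\Big(-\theta I-\frac{10\sqrt{\theta I}}{\rho^2}\Big)\le\Pp[G^\theta>0]\le2\exp\Big(-\theta I\Big(1-\frac{16\,\zeta\ln(1/\zeta)}{\rho^2}\Big)\Big).
\]
\end{itemize}
Consequently, for fixed $\rho$, we have $\ln\Pp[G^\theta>0]=-(1+o(1))\theta I$ along every sequence of such instances with $\theta\kappa^2/\ln^2n\to\infty$.
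\end{theorem}
\begin{proof}
(a) Suppose that the event $\Omega=\{G^\theta=0\}$ has probability at least $1-\rho/24$. Let $x^1,x^2$ be optimal flows of the two firms. Then $x=\E[x^1+x^2\mid\Omega]/\theta$ is optimal for $RC(b)$.

Fix $S$, and put $N=\theta\Lambda(\partial S)$, $X=Y^{1,\theta}(S)$ and $\nu=2\rho(1-\rho)\ge\rho$. Let $(X',\Omega')$ be an independent copy of $(X,\Omega)$. The firms together send at least $|X|+|\theta b(S)-X|\ge|2X-\theta b(S)|$ across the cut. By the triangle inequality, \eqref{eq:khin}, Cauchy--Schwarz and $\E(X-X')^2=\nu N$,
\[
\theta x(\partial S)\ge\E\big[|2X-\theta b(S)|\one_\Omega\big]\ge\E\big[|X-X'|\one_{\Omega\cap\Omega'}\big]\ge\nu\sqrt{\frac N3}-\sqrt{\frac{\nu N\rho}{12}}\ge\frac{\rho\sqrt N}4.
\]
Hence $\kappa\sqrt\theta\ge\rho/4$, which proves (a).

(b) Let $x$ attain $\kappa$. Consider a closed $S$ with $p=p_S\ge1$. Write $q=q_S$, $D=q-p$ and $I_S=I_\rho(p,q)$. Proposition~\ref{prop:closed}(a) gives $D=x(\partial S)\ge\kappa\sqrt{p+q}>0$. Hoeffding's lemma gives $\Phi_\rho(\lambda)\le-\rho D\lambda+(p+q)\lambda^2/8$, so
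\begin{equation}\label{eq:IS}
I_S\ge\frac{2\rho^2D^2}{p+q}\ge\max\Big\{\frac{\rho^2D^2}{q},\ 2\rho^2\kappa^2\Big\}.
\end{equation}
Let $\lambda^*>0$ minimize $\Phi_\rho$, and put $s_\pm=\rho e^{\pm\lambda^*}/(1-\rho+\rho e^{\pm\lambda^*})$. Stationarity means $ps_+=qs_-$. As $\rho\le1/2$,
\begin{equation}\label{eq:lam}
\frac qp=\frac{s_+}{s_-}=e^{\lambda^*}\,\frac{(1-\rho)e^{\lambda^*}+\rho}{1-\rho+\rho e^{\lambda^*}}\ge e^{\lambda^*}.
\end{equation}

\emph{Upper bound.} We may assume $4\zeta<\rho^2$, since otherwise the bound exceeds one. Put $T=\ln(1/\zeta)\ge1$ and $\tilde\lambda=\min\{\lambda^*,T\}$. We claim that
\begin{equation}\label{eq:trunc}
\tilde\lambda\le2TD/q\qquad\text{and}\qquad\Phi_\rho(\tilde\lambda)\le-(1-4\zeta/\rho^2)I_S.
\end{equation}
The first inequality is clear if $D\ge q/2$. Otherwise \eqref{eq:lam} gives $\lambda^*\le D/p\le2D/q$. The second needs proof only if $\lambda^*>T$. In that case $q>ep$, so $D\ge q/2$ and $I_S\ge\rho^2q/4$. The first term of $\Phi_\rho$ is increasing, and therefore
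\[
\Phi_\rho(T)-\Phi_\rho(\lambda^*)\le q\ln\Big(1+\frac{\rho e^{-T}}{1-\rho}\Big)\le q\zeta\le\frac{4\zeta I_S}{\rho^2}.
\]

Now set $\lambda_S=(I/I_S)\tilde\lambda$. By convexity, $\Phi_\rho(0)=0$, \eqref{eq:trunc} and \eqref{eq:small}, both firms satisfy
\[
\ln\E e^{\lambda_SY^{a,\theta}(S)}\le-\theta I(1-4\zeta/\rho^2).
\]
By \eqref{eq:IS} and \eqref{eq:trunc}, $\lambda_SD\le2TI/\rho^2$. So Proposition~\ref{prop:chernoff} applies to the closed sets with $p_S\ge1$, with $u=\sqrt\theta\,x/\kappa$ and $A=2TI\sqrt\theta/(\rho^2\kappa)$. Here $n^{6A}=e^{12\theta I\zeta T/\rho^2}$. If a firm has positive surplus in a closed set, the maximum in that proposition is at least $e^{\theta I(1-4\zeta/\rho^2)}$. Markov's inequality, summed over the two firms, gives the upper bound.

\emph{Lower bound.} Take $S$ with $I_S=I$. Let $X=Y^{1,\theta}(S)$ and $d\Q/d\Pp=e^{\lambda^*X+\theta I}$. Under $\Q$, entering and leaving trips choose firm 1 independently with probabilities $s_+\ge\rho$ and $s_-\le1/2$. So $X$ is centered, with variance
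\[
v=\theta ps_+(2-s_+-s_-)\in[\rho/2,\ 2\theta p]
\]
and fourth moment at most $3v^2+v$. H\"older's inequality gives $\E_\Q X^+=\frac12\E_\Q|X|\ge v/(2\sqrt{3v+1})$. Thus
\[
\Q[X>0]\ge\frac{(\E_\Q X^+)^2}{v}\ge\frac{v}{4(3v+1)}\ge\frac\rho{14}.
\]
Since $\E_\Q X^+\le\sqrt v/2$, Jensen's inequality conditional on $X>0$ yields
\[
\Pp[X>0]=e^{-\theta I}\,\E_\Q\big[e^{-\lambda^*X}\one_{X>0}\big]\ge\frac\rho{14}\,e^{-\theta I-7\lambda^*\sqrt v/\rho}.
\]
Finally $\lambda^*\le\ln(q/p)\le D/\sqrt{pq}$, so $(\lambda^*)^2v\le2\theta D^2/q\le2\theta I/\rho^2$. This gives the lower bound. The last assertion of the theorem follows because $\zeta\to0$ and $\theta I\ge2\rho^2\theta\kappa^2\to\infty$.
\end{proof}

Fixing the network gives a sharp form of the original phase transition.

\begin{corollary}[\textbf{Fixed network}]\label{cor:fixed}
For a fixed nontrivial homogeneous duopoly, as $\theta\to\infty$:
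\begin{itemize}
\item $\kappa=0\ \Rightarrow\ \gamma^\theta=\Theta(\sqrt\theta)$;
\item $\kappa>0\ \Rightarrow\ I>0$ and $\gamma^\theta=\Theta(\theta^{-1/2}e^{-\theta I})$.
\end{itemize}
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:closed}(b), $\gamma^\theta$ has the order of $\sum_a\sum_{S\text{ closed}}\E Y^{a,\theta}(S)^+$. Sets with $p_S=0$ contribute nothing. If some closed set has $p_S=q_S\ge1$, then Proposition~\ref{prop:two} gives the order $\sqrt\theta$, and Proposition~\ref{prop:closed}(a) gives $\kappa=0$. Otherwise $I>0$, and Proposition~\ref{prop:two} with \eqref{eq:small} gives the order $\theta^{-1/2}e^{-\theta I}$. Surpluses are integers, so in this case $\Pp[G^\theta>0]\le\gamma^\theta/r_{\min}\to0$. Theorem~\ref{thm:res}(a) then forces $\kappa>0$.
\end{proof}

\section{Worst-Case Networks}

The logarithms above are needed. In the next examples each cut on its own is well supplied, but a cut chosen after seeing the split gains a little at each of $\Theta(\log n)$ scales.

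\begin{theorem}[\textbf{Optimality of $\log^2n$}]\label{thm:tight}
For every integer $H\ge1$ there are two homogeneous duopolies, with $\rho=1/2$ and $n=2+\frac23(4^H-1)$ stations, such that:
\begin{itemize}
\item[(a)] in the first, $\displaystyle\frac{\gamma^{K\theta}}{K\theta}\ge\frac{\ln n}{14\sqrt K}\,\frac{\Gamma^\theta}{\theta}>0$ for all integers $K,\theta\ge1$;
\item[(b)] in the second, travel times are symmetric, $1/5\le\kappa\le1$, and $\Pp[G^\theta>0]\ge1-50/H^2$ for all $\theta\le H^2/25$.
\end{itemize}
\end{theorem}

By (a), the factor $\ln n/\sqrt K$ in \eqref{eq:main} is optimal up to a constant, and \eqref{eq:intro} fails when $K<(\ln n/14)^2$. In (b), take $\theta=\lfloor H^2/25\rfloor$ and let $H\to\infty$. Then $\theta\kappa^2=\Theta(\ln^2n)$ and $\theta I\to\infty$, yet the probability of a loss tends to one.

\begin{proof}
\emph{The graph.} A block of height $0$ is an arc from its source to its sink. A block of height $j\ge1$, with source $s'$ and sink $t'$, has two new stations called its \emph{midpoints}. For each midpoint $v$ it has two sub-blocks of height $j-1$, one from $s'$ to $v$ and one from $v$ to $t'$. The arcs of a block of height $j$ split into $2^j$ source--sink paths, and all such paths have length $2^j$. Our graph is a block of height $H$, with source $s$ and sink $t$. It has $4^H$ arcs and $n\le4^H$ stations.

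\emph{The demand.} Let $\Lambda^0$ have $4^j$ trips in each direction between each midpoint of each block of height $j$ and the source of that block. Let $e(S)$ be the number of arcs with exactly one end in $S$. Blocks of equal height are arc-disjoint. Hence $S$ separates the terminals of at most $e(S)/2^{j-1}$ blocks of height $j-1$, and of none if $2^{j-1}>e(S)$. Therefore
\begin{equation}\label{eq:iso}
\Lambda^0(\partial S)\le\sum_{j\ge1:\ 2^{j-1}\le e(S)}2\cdot4^j\,\frac{e(S)}{2^{j-1}}\le16\,e(S)^2.
\end{equation}

\emph{A bad cut.} For a midpoint $v$ of a block of height $j$, let $W_v$ be the number of trips of firm 1 from the block's source to $v$, minus the number in the opposite direction. These variables are independent, and $2W_v$ is a sum of $2\theta4^j$ uniform signs. So $\operatorname{Var}W_v=\theta4^j/2$, and the last inequality in \eqref{eq:khin} gives $\E W_v^+\ge2^j\sqrt{\theta/24}\ge2^j\sqrt\theta/5$.

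Build a random set $S^*$ from the top down, starting with $t\in S^*$ and $s\notin S^*$. Call a block \emph{split} if its sink is in $S^*$ and its source is not. In a split block, put a midpoint $v$ in $S^*$ exactly when $W_v>0$. In any other block the two terminals are on the same side, and we put the midpoints on that side too. No arc leaves $S^*$.

Each split block of positive height has exactly two split sub-blocks. So there are $2^{H-j}$ split blocks of height $j$, and their identity depends only on variables of greater height. The surplus of firm 1 in $S^*$ is the sum $U$ of $W_v^+$ over midpoints of split blocks. It is distributed as a sum of independent terms, $2^{H-j+1}$ of each height $j$. Hence
\begin{equation}\label{eq:U}
\E U\ge\tfrac25H2^H\sqrt\theta,\qquad\operatorname{Var}U\le2\theta4^H.
\end{equation}

(a) Make each arc a one-way road of length $1$, and add a one-way road of length $2^H$ from $t$ to $s$. Let $\tau$ be the shortest-path distance and $\Lambda=\Lambda^0$, so that $b=0$. Leaving $S^*$ costs at least $2^H$ per vehicle. By symmetry of the firms, $\gamma^\theta\ge2\cdot2^H\E U\ge\frac45H4^H\sqrt\theta$.

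Let $x$ carry $1$ on each arc and $2^H$ from $t$ to $s$. It has zero divergence, cost at most $2\cdot4^H$, and $x^{\out}(S)\ge e(S)/2$. By \eqref{eq:iso},
\[
\E Y^{a,\theta}(S)^+\le\tfrac14\sqrt{\theta\Lambda^0(\partial S)}\le\sqrt\theta\,e(S).
\]
So $2\sqrt\theta\,x$ is feasible in \eqref{eq:LP} for both firms, and $\Gamma^\theta\le8\cdot4^H\sqrt\theta$. Also $\Gamma^\theta>0$, since the zero flow is infeasible. The claim follows from $H/10\ge\ln n/14$.

(b) Make each arc a two-way road of length $1$, again with shortest-path distances. Obtain $\Lambda$ from $\Lambda^0$ by adding $2^H$ trips from $t$ to $s$. Let $\alpha_i$ be the length of a directed path of arcs from $i$ to $t$. This $\alpha$ and the unit flow on every arc satisfy complementary slackness, so both are optimal. The closed sets are those that no arc leaves.

A set separating $s$ from $t$ has $e(S)\ge2^H$. With \eqref{eq:iso} this gives $\Lambda(\partial S)\le17e(S)^2$ for all $S$, so $\kappa\ge1/5$. Every optimal flow sends exactly $2^H$ across the closed set $V\setminus\{s\}$, which has $\Lambda(\partial S)\ge4^H$. So $\kappa\le1$.

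The surplus of firm 1 in the closed set $S^*$ is at least $U-\theta2^H$. If $\theta\le H^2/25$, then $\theta2^H\le\frac15H2^H\sqrt\theta$. By \eqref{eq:U} and Chebyshev's inequality, the surplus is positive with probability at least $1-50/H^2$.
\end{proof}

\section{Insights and Extensions}

\subsection{Insights}

Theorem~\ref{thm:res} is a square-root rule for a homogeneous duopoly with fixed $\rho$. For a loss to be unlikely, some optimal monopolist plan must send across every cut a number of empty vehicles at least of the order of the square root of the passenger trips across it. A large multiple of $\ln n$ times that square root is enough.

The exponent alone does not tell when resilience begins. Join stations $s$ and $t$ to each of $M$ middle stations by two-way roads of unit length. Place one trip from $t$ to $s$, and one trip each way between $s$ and every middle station. Every nonempty proper closed set has $q_S-p_S=1$, so \eqref{eq:IS} gives $I\ge2\rho^2/(2M+1)$. But every optimal flow sends at most $1/M$ through some middle station, so $0<\kappa\le\sqrt2/M$. The probability of a loss thus stays above $\rho/24$ until $\theta$ is of order $M^2$, long after $e^{-\theta I}$ has become small.

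\subsection{Extensions}

We have not optimized the dependence on $\rho$, which matters when there are many small firms. The program \eqref{eq:LP} has exponentially many constraints, and we make no claim about solving it efficiently. It would also be useful to handle correlated choices of platform.

\section{Conclusions}

Under independent splitting with nonzero shares bounded below, the two-station problems defined by the cuts of a city determine its PoF per trip, up to a factor $O(\log^2n)$ in market size. For a homogeneous duopoly they also locate the onset of resilience within such a factor, and they give the exact decay exponent well beyond it. In the worst case, neither factor can be reduced in order.

\begin{thebibliography}{99}
\bibitem{AKT} M. Ajtai, J. Koml\'os and G. Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4, 1984.
\bibitem{Augeri} F. Augeri. A transportation approach to the mean-field approximation. arXiv:1903.08021, 2019.
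\bibitem{Gale} D. Gale. A theorem on flows in networks. \emph{Pacific J. Math.} 7, 1957.
\bibitem{GNS} O. Gurel-Gurevich, A. Nachmias and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.
\bibitem{IW} M. Imase and B. Waxman. Dynamic Steiner tree problem. \emph{SIAM J. Discrete Math.} 4, 1991.
\bibitem{Karger} D. Karger. Random sampling in cut, flow, and network design problems. \emph{Math. Oper. Res.} 24, 1999.
\bibitem{KMZ} M. Klatt, A. Munk and Y. Zemel. Limit laws for empirical optimal solutions in random linear programs. \emph{Ann. Oper. Res.} 315, 2022.
\bibitem{Kondor} D. Kondor, I. Bojic, G. Resta, F. Duarte, P. Santi and C. Ratti. The cost of non-coordination in urban on-demand mobility. \emph{Scientific Reports} 12, 2022.
\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9, 1989.
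\bibitem{Rosaia} N. Rosaia. Competing platforms and transport equilibrium. Working paper, 2024.
\bibitem{SRS} A. Schild, S. Rao and N. Srivastava. Localization of electrical flows. \emph{SODA}, 2018.
\bibitem{SSB} T. S\'ejourn\'e, S. Samaranayake and S. Banerjee. The price of fragmentation in mobility-on-demand services. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 2(2), 2018. Numbering follows arXiv:1711.10963.
\bibitem{SM} M. Sommerfeld and A. Munk. Inference for empirical Wasserstein distances on finite spaces. \emph{J. R. Stat. Soc. B} 80, 2018.
\bibitem{ZO} Y. Zhai and Y. Ouyang. Deterministic and random bipartite matching on general networks: convex flow reformulation, asymptotic properties, and fast algorithms. arXiv:2609.10938, 2026.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:chernoff}}\label{app}

We need two lemmas. In both, $\eps=(\eps_k)$ is a vector of independent uniform signs. For fair coins, and with an unspecified constant, the first is \cite[Proposition 2.4]{Augeri}.

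\begin{lemma}\label{lem:tilt}
Let $B=(B_1,\dots,B_M)$ be independent Bernoulli variables with means in $(0,1)$, and let $\Xi\subset\mathbb R^M$ be finite and nonempty. Then
\[
\ln\E\max_{\xi\in\Xi}\frac{e^{\xi\cdot B}}{\E e^{\xi\cdot B}}\le2\,\E\max_{\xi\in\Xi}\xi\cdot\eps.
\]
\end{lemma}
\begin{proof}
First take one Bernoulli variable $B$, one sign $\eps$, and finitely many pairs of reals $(g_i,\xi_i)$. We claim that
\begin{equation}\label{eq:onedim}
\ln\E\max_i\frac{e^{g_i+\xi_iB}}{\E e^{\xi_iB}}\le\E\max_i(g_i+2\eps\xi_i).
\end{equation}
Let $P_i$ be the law of $B$ tilted by $e^{\xi_iB}$. The left side equals $\ln(e^{g_i}P_i(\omega)+e^{g_j}P_j(1-\omega))$ for some $\omega\in\{0,1\}$ and some $i,j$ with $g_i\ge g_j$. Put $\Delta=|\xi_i-\xi_j|$. The logarithm of a tilted probability has derivative in $[-1,1]$ with respect to the tilt, so $P_j\le e^\Delta P_i$. The left side is thus at most $\max\{g_i,g_j+\Delta\}$. The right side is at least $g_i$. Choosing between $i$ and $j$ according to $\eps$ shows that it is also at least $(g_i+g_j)/2+\Delta\ge g_j+\Delta$. This proves \eqref{eq:onedim}.

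For $0\le k\le M$ let
\[
F_k=\max_{\xi\in\Xi}\Big[\sum_{i\le k}\big(\xi_iB_i-\ln\E e^{\xi_iB_i}\big)+2\sum_{i>k}\eps_i\xi_i\Big],\qquad A_k=\E_\eps\ln\E_Be^{F_k}.
\]
By \eqref{eq:onedim}, $\E_{B_k}e^{F_k}\le\exp(\E_{\eps_k}F_{k-1})$. By Cauchy--Schwarz, $\ln\E_B\exp(\E_{\eps_k}F_{k-1})\le\E_{\eps_k}\ln\E_Be^{F_{k-1}}$. So $A_k\le A_{k-1}$, and $A_M\le A_0$ is the lemma.
\end{proof}

The second lemma combines the standard level-one inequality on the cube with an entropy computation in the manner of \cite{GNS}.

\begin{lemma}\label{lem:max}
Let $d_k$, $N(S)$ and $u$ be as in Proposition~\ref{prop:chernoff}, with all $u_{ij}>0$, and let $W=\sum_k\eps_kd_k$. Then
\[
\E\max_{\emptyset\ne S\subsetneq V}\frac{W(S)}{u(\partial S)}\le\sqrt8\,\ln n.
\]
\end{lemma}
\begin{proof}
Orient each unordered pair $e=\{i,j\}$ arbitrarily, and write $u_e=u_{ij}+u_{ji}$ and $\nabla_ef=f_i-f_j$. Let $\phi=\one_S/u(\partial S)$ for a maximizing set $S=S(\eps)$. Put $g_e=u_e\nabla_e\phi\in[-1,1]$ and $a_e=\E|g_e|$, so that $\sum_ea_e=1$. With $\phi_k=\E[\eps_k\phi]$, the expectation to be bounded is $\sum_kd_k\cdot\phi_k$.

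Fix $\delta\in(0,1)$ and define
\[
p_e=(1-\delta)a_e+\delta\Big/\binom n2,\qquad\pi_i=\frac12\sum_{e\ni i}p_e,\qquad\mathcal E(f,f')=\sum_e\frac{u_e^2}{p_e}\,\nabla_ef\,\nabla_ef'.
\]
Both $p$ and $\pi$ are positive probability vectors. Let $\chi_0=\one,\chi_1,\dots,\chi_{n-1}$ be an orthonormal eigenbasis of $\mathcal E$ in $L^2(\pi)$, with eigenvalues $0=\mu_0<\mu_1\le\dots\le\mu_{n-1}$. Since $d_k\cdot\one=0$, expansion in this basis and Cauchy--Schwarz give
\begin{equation}\label{eq:CS}
\Big(\sum_kd_k\cdot\phi_k\Big)^2\le Q\sum_k\mathcal E(\phi_k,\phi_k),\qquad Q=\sum_k\sum_{l\ge1}\frac{(d_k\cdot\chi_l)^2}{\mu_l}.
\end{equation}

\emph{The energy of the $\phi_k$.} Let $a_e>0$, let $v$ be a Euclidean unit vector, and let $t>0$. Apply Jensen's inequality under the density $|g_e|/a_e\le1/a_e$. This gives
\[
\frac{\E[|g_e|\,|v\cdot\eps|]}{a_e}\le\frac1t\ln\frac{\E e^{t|v\cdot\eps|}}{a_e}\le\frac{\ln(2/a_e)}t+\frac t2.
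\]
Optimizing over $t$ and $v$ yields $\sum_k(\E[\eps_kg_e])^2\le2a_e^2\ln(2/a_e)$. The entropy of $(a_e)$ is at most $\ln\binom n2$, so
\[
\sum_k\mathcal E(\phi_k,\phi_k)=\sum_e\frac1{p_e}\sum_k(\E[\eps_kg_e])^2\le\frac2{1-\delta}\sum_ea_e\ln\frac2{a_e}\le\frac{4\ln n}{1-\delta}.
\]

\emph{The bound on $Q$.} For $v\in V$, consider the heat kernel $h^v_t=\sum_le^{-\mu_lt}\chi_l(v)\chi_l$. It is the density, with respect to $\pi$, of an irreducible continuous-time Markov chain started at $v$. It is positive for $t>0$, starts at $\one_v/\pi_v$, and tends to $\one$. By orthonormality,
\[
Q=2\sum_v\pi_v\int_0^\infty\sum_k(d_k\cdot h_t^v)^2\,dt.
\]
Let $h=h^v_t$. Decompose $h$ into level sets and use Minkowski's inequality. Since $\sum_kd_k(S)^2=N(S)$,
\[
\Big(\sum_k(d_k\cdot h)^2\Big)^{1/2}\le\int_0^\infty\sqrt{N(\{h>y\})}\,dy\le\sum_eu_e|\nabla_eh|.
\]
The logarithmic mean is at most the arithmetic mean, so $(\nabla_eh)^2\le\frac12(h_i+h_j)\,\nabla_eh\,\nabla_e\ln h$. Also $\sum_ep_e(h_i+h_j)/2=\sum_i\pi_ih_i=1$. By Cauchy--Schwarz,
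\[
\Big(\sum_eu_e|\nabla_eh|\Big)^2\le\mathcal E(h,\ln h)=-\frac d{dt}\sum_i\pi_ih_i\ln h_i.
\]
The right side integrates to $\ln(1/\pi_v)$. Hence $Q\le2\sum_v\pi_v\ln(1/\pi_v)\le2\ln n$. Substitute both bounds in \eqref{eq:CS} and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chernoff}]
Adding a small constant to every $u_{ij}$ increases $A$ arbitrarily little, so we may assume that $u$ is positive. The term $y_0$ cancels in each ratio. Apply Lemma~\ref{lem:tilt} to the vectors $(\lambda_Sd_k(S))_k$, for $S\in\mathcal F$. It bounds the logarithm of the expectation by $2\E\max_{S\in\mathcal F}\lambda_SW(S)$. The maximum in Lemma~\ref{lem:max} is nonnegative, because $W(V\setminus S)=-W(S)$, and each $\lambda_SW(S)$ is at most $A$ times that maximum. The logarithm is therefore at most $2\sqrt8\,A\ln n\le6A\ln n$.
\end{proof}

\end{document}
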